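\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newtheorem{theorem}{Theorem}[section]

\title{Hindsight policy gradients from a single history}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An episode spent pursuing one goal can be used to improve a policy for every goal. The per-decision hindsight policy gradient theorem of Rauber, Ummadisingu, Mutz, and Schmidhuber makes this precise. Its existing derivations first establish a policy gradient theorem or an importance sampling theorem, and then transform it. In this paper, we show that neither is needed. Once rewards are allowed to depend on entire histories, linearity reduces the theorem to a reward that is paid for one history under one goal. For that reward, the theorem is the product rule. The resulting proof has one displayed equation, retains the original assumptions, and covers a larger class of rewards.
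\end{abstract}

\section{Introduction}

A \emph{goal-conditional policy} chooses actions according to both the current state and the goal of the current episode. If the goal has no direct effect on state transitions, then experience gathered for an \emph{original goal} is also informative about \emph{alternative goals}. The use of such information is known as \emph{hindsight} \citep{andrychowicz}.

\citet{rauber} brought hindsight to policy gradient methods \citep{williams}. They wrote the gradient of the expected return over all goals as an expectation over trajectories collected for any one goal. Their \emph{every-decision} formula (Theorem 4.1) weights each reward by the likelihood ratio of the whole trajectory. Their sharper \emph{per-decision} formula (Theorem 4.2), on which their estimators are based, keeps only the decisions that precede the reward.

Analogous formulas are known in off-policy learning, where they are reviewed by \citet{kallus}. Short derivations of related results are also known. Extending an observation of \citet{tang}, \citet{huang} obtain policy gradients by differentiating the per-decision importance sampling estimator of \citet{precup}. \citet{siboni} obtains the on-policy gradient by differentiating the distribution of each trajectory prefix. Either method can be adapted to hindsight.

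In this paper, we prove both formulas by comparing coefficients. Each is linear in the reward function, so it is enough to check it on a basis. The obvious basis, formed by rewards for visiting one state, is of little help: many paths lead to a state, and each has its own likelihood ratio. We therefore enlarge the space of rewards until it has a basis of rewards for following \emph{one path}. For such a reward, the per-decision estimator takes at most one non-zero value, and its expectation can be read off.

The idea of checking a linear estimator one unit at a time is classical. It underlies the survey estimator of \citet{horvitz} and the estimator of sums over trees of \citet{knuth}. Our contribution is to use it, with histories as the units, in place of the intermediate theorems of the earlier derivations.

\section{Preliminaries}
\label{sec:preliminaries}

We work in the setting of \citet{rauber}. Episodes have $T$ time steps, and the sets of goals, states, and actions are finite. A goal $g$ is drawn with probability $p(g)$, which does not depend on the policy parameters $\bt$. A trajectory $\btau = s_1, a_1, \ldots, s_{T-1}, a_{T-1}, s_T$ then has probability
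\begin{equation}
 p(\btau \mid g, \bt) = p(s_1) \prod_{k=1}^{T-1} p(a_k \mid s_k, g, \bt)\, p(s_{k+1} \mid s_k, a_k),
 \label{eq:trajectory}
\end{equation}
which is assumed to be positive and differentiable in $\bt$. The transition probabilities may vary with $k$. Only the policy factors $p(a_k \mid s_k, g, \bt)$ involve $g$ or $\bt$, and $\nabla$ always refers to $\bt$.

A \emph{history} is an initial segment $\btau_u = s_1, a_1, \ldots, s_u$ of a trajectory, where $1 \leq u \leq T$. The probability of a history $h = s_1, a_1, \ldots, s_u$ is the total probability of the trajectories that begin with it, namely
\begin{equation}
 p(h \mid g, \bt) = p(s_1) \prod_{k=1}^{u-1} p(a_k \mid s_k, g, \bt)\, p(s_{k+1} \mid s_k, a_k).
 \label{eq:history}
\end{equation}
Indeed, if Eq.~\ref{eq:trajectory} is summed over $s_T, a_{T-1}, \ldots, s_{u+1}, a_u$, in that order, then each summation replaces the last remaining factor by one. Every policy factor is a positive constant times a quotient of two history probabilities, so it is also positive and differentiable.

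We let a \emph{reward function} be any real-valued function $r(h,g)$ of a history and a goal. The corresponding expected return is
\begin{equation}
 \eta(\bt) = \sum_g p(g) \sum_{\btau} p(\btau \mid g, \bt) \sum_{t=1}^{T} r(\btau_t, g).
 \label{eq:return}
\end{equation}
The rewards of \citet{rauber} are those that depend on a history only through its last state, so that $r(\btau_t, g) = r(s_t, g)$.

\section{Hindsight policy gradients}
\label{sec:hpg}

This section states the two formulas for the enlarged class of rewards. Appendix~\ref{app:proofs} proves each of them directly from Section~\ref{sec:preliminaries}.

The main result contains Theorem 4.2 of \citet{rauber} as the case $r(\btau_t, g) = r(s_t, g)$.

\begin{theorem}[Per-decision hindsight policy gradient]
\label{th:per}
Every reward function $r$ and every original goal $g'$ satisfy
\begin{equation}
 \nabla \eta(\bt) = \sum_{\btau} p(\btau \mid g', \bt) \sum_g p(g) \sum_{t=1}^{T-1} \nabla \log p(a_t \mid s_t, g, \bt) \sum_{t'=t+1}^{T} \left[ \prod_{k=1}^{t'-1} \frac{p(a_k \mid s_k, g, \bt)}{p(a_k \mid s_k, g', \bt)} \right] r(\btau_{t'}, g).
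 \label{eq:per}
\end{equation}
\end{theorem}

Its companion contains their Theorem 4.1 in the same way.

\begin{theorem}[Every-decision hindsight policy gradient]
\label{th:every}
Equation~\ref{eq:per} also holds when the product over $k$ runs from $1$ to $T-1$.
\end{theorem}

\section{Comparison with earlier proofs}

This section compares our proof of Theorem~\ref{th:per} with the original proof and with the two shortest alternatives that we know. All four use the factorization of history probabilities and the derivative of a product. They differ in what else they require.

\paragraph{The original proof.} \citet{rauber} pass through three other gradient formulas. They differentiate the probability of a whole trajectory (Theorem A.1), show that terms pairing an action with a past reward have mean zero (Theorem 3.1), and change the goal by importance sampling (Theorem 4.1). They then eliminate the likelihood ratios of future actions, using the conditional distribution of the remainder of a trajectory (Lemma D.2) and a conditional independence property. In our proof, neither past rewards nor future ratios arise, so both elimination arguments disappear.

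\paragraph{Differentiating an estimator.} To adapt the method of \citet{huang}, one separates the parameters of the sampling policy from those of the evaluated policy, and proves that per-decision importance sampling is unbiased for every value of the latter. One then differentiates this identity, equates the two parameter vectors, and exchanges the sums over time steps. Our proof needs no prior unbiasedness theorem, second parameter vector, or exchange of sums.

\paragraph{Differentiating prefix distributions.} The method of \citet{siboni} is the closest to ours, and it already avoids the argument about past rewards. To adapt it, one rewrites the return as a sum of expectations over prefixes and differentiates them, which gives the on-policy theorem. One then changes the measure in each expectation, as \citet{zhang} do for an advantage formulation, converts the expectations back to whole trajectories, and regroups the sums over time steps. Our proof replaces this chain of transformations by one appeal to linearity, after which there is a single event to consider.

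The gain over this last route is smaller than the gain over the original proof. The same product identity lies at the bottom of both, and what we remove is the manipulation of expectations that surrounds it.

\section{Conclusion}

We proved the hindsight policy gradient formulas by extending them to history-dependent rewards and checking one coefficient. The proof also explains the form of the per-decision formula. The weight of a reward is the gradient of the probability of earning it, divided by the probability of observing its history under the original goal.

The reduction to one history uses the finiteness of states, actions, and goals, which the original theorem also assumes. In continuous spaces, single histories typically have probability zero, and the derivations based on densities are more convenient.

\appendix

\section{Hindsight policy gradients}
\label{app:proofs}

This appendix proves Theorem~\ref{th:per} (App.~\ref{app:per}) and Theorem~\ref{th:every} (App.~\ref{app:every}).

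\subsection{Theorem \ref{th:per}}
\label{app:per}

\begin{proof}
Both sides of Eq.~\ref{eq:per} are linear in $r$, which is a function on a finite set. We may therefore assume that $r$ is one at a single pair $(h,g)$ and zero elsewhere. Write $h = s_1, a_1, \ldots, s_u$. By Eq.~\ref{eq:return}, $\eta(\bt) = p(g)\, p(h \mid g, \bt)$.

A term on the right side of Eq.~\ref{eq:per} vanishes unless its goal is $g$, its time steps satisfy $t < t' = u$, and its trajectory begins with $h$. These trajectories have total probability $p(h \mid g', \bt)$, so the right side is
\begin{equation}
 p(g)\, \underbrace{p(h \mid g', \bt) \left[ \prod_{k=1}^{u-1} \frac{p(a_k \mid s_k, g, \bt)}{p(a_k \mid s_k, g', \bt)} \right]}_{=\; p(h \mid g, \bt) \text{ by Eq.~\ref{eq:history}}} \; \sum_{t=1}^{u-1} \nabla \log p(a_t \mid s_t, g, \bt) = p(g)\, \nabla p(h \mid g, \bt) = \nabla \eta(\bt),
 \label{eq:check}
\end{equation}
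where the first equality is the product rule applied to Eq.~\ref{eq:history}.
\end{proof}

\subsection{Theorem \ref{th:every}}
\label{app:every}

\begin{proof}
By linearity, take the same $r$, so that the same terms remain. By Eq.~\ref{eq:trajectory}, multiplying $p(\btau \mid g', \bt)$ by all $T-1$ ratios gives $p(\btau \mid g, \bt)$. The sum of this quantity over the trajectories that begin with $h$ is $p(h \mid g, \bt)$, which is the braced factor in Eq.~\ref{eq:check}. The other factors are unchanged, so the right side is again $\nabla \eta(\bt)$.
\end{proof}

\end{document}
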